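# Local Asymptotics of P-splines Tuned by REML or GCV: Sharp Thresholds for Ignored Short-Memory Correlation

Claude

*Autonomous unpublished manuscript*

## Abstract

P-splines are usually tuned by REML or GCV, computed as if the errors were independent. We determine what happens when the errors are a short-memory linear process whose long-run variance is $R$ times its marginal variance. The regression function is smooth, the design has a positive Lipschitz density, and the number of knots $K=o(n)$ grows fast enough.

Each criterion has a sharp threshold in $R$. For an $m$th order penalty and B-splines of degree $p\ge m-1$, it is $2m$ for REML and $4m/(2m+1)$ for GCV. For $p\le m-2$ both thresholds are strictly smaller.

Below the threshold, under a nondegeneracy condition on the $m$th derivative of the regression function, the tuned estimator has a normal limit at interior points that depends on neither $K$ nor $p$. Above it, the fit has of order $K$ degrees of freedom and its average squared error is of order $K/n$. At the threshold, for equally spaced data, $p\ge m\ge2$ and $K$ in a stated range, the degrees of freedom divided by $K^{4/5}$ have a random limit. Averaging the data in bins of suitably growing size removes the threshold.

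## 1 Introduction

Consider observations
$$y_i=\mu(x_i)+\epsilon_i,\qquad 0<x_1<\dots<x_n<1,$$
where $(\epsilon_i)$ is stationary with mean zero and autocovariances $\gamma_l$. Put
$$\sigma^2=\gamma_0,\qquad \tau^2=\sum_{l\in\mathbb Z}\gamma_l,\qquad R=\tau^2/\sigma^2 .$$

Fix $p\ge0$ and $m\ge1$. Let $N$ be the cardinal B-spline of degree $p$ on $[0,p+1]$. Let $\mathbf B(x)$ have entries $N(Kx-k+p+1)$, $1\le k\le K+p$, and let $\mathbf B$ have rows $\mathbf B(x_i)^T$. With $\mathbf D$ the $m$th order difference matrix, set
$$M=n/K,\qquad \mathbf G=\mathbf B^T\mathbf B/M,\qquad \boldsymbol\Lambda=\mathbf G+\lambda\mathbf D^T\mathbf D .$$
The P-spline of Eilers and Marx (1996) and its hat matrix are
$$\hat\mu_\lambda(x)=\mathbf B(x)^T\boldsymbol\Lambda^{-1}\mathbf B^T\mathbf y/M,\qquad \mathbf S_\lambda=\mathbf B\boldsymbol\Lambda^{-1}\mathbf B^T/M .$$
Its equivalent bandwidth is $h=\lambda^{1/(2m)}/K$.

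In practice $\lambda$ minimizes the restricted likelihood (REML) criterion or the generalized cross-validation (GCV) criterion,
$$\mathcal C_1(\lambda)=(n-m)\log\{\mathbf y^T(\mathbf I-\mathbf S_\lambda)\mathbf y\}-\log{\det}_+(\mathbf I-\mathbf S_\lambda),$$
$$\mathcal C_2(\lambda)=n\log\{\mathbf y^T(\mathbf I-\mathbf S_\lambda)^2\mathbf y\}-2n\log(1-\operatorname{tr}\mathbf S_\lambda/n).$$
Here $\det_+$ is the product of the $n-m$ largest eigenvalues. Both criteria ignore the correlation.

Throughout, $r=1$ stands for REML and $r=2$ for GCV. We let $\hat\lambda$ be any measurable global minimizer of $\mathcal C_r$ over $[0,\infty]$, and write $\hat h$, $\hat\mu$ and $\hat{\mathbf S}$ for the resulting quantities. The question is how much correlation each criterion tolerates, and whether the number of knots matters for $\hat\mu$.

## 2 Review of Earlier Theory

Li and Ruppert (2008) found, for small $p$ and $m$, that the limit law of a P-spline is unaffected by $K$ once $K$ is large. Xiao, Li, Apanasovich and Ruppert (2012), our starting point, treated all $p$ and $m$, described the boundary effect, and handled irregular designs by binning. Related theory is in Claeskens *et al.* (2009), Wang *et al.* (2011), Schwarz and Krivobokova (2016) and Xiao (2019). These papers take $\lambda$ nonrandom and the errors uncorrelated. For uncorrelated errors, REML and GCV were compared by Wahba (1985) and Krivobokova (2013).

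Positive correlation is known to make automatic methods undersmooth; see Diggle and Hutchinson (1989), Wang (1998) and Opsomer *et al.* (2001). Cross-validation of kernel estimators was analyzed by Chiu (1989), Altman (1990), Chu and Marron (1991) and Hart (1991). For a kernel $H$, the variance term in their expansions changes sign at $R=2H(0)/\{2H(0)-\int H^2\}$. Formally inserting the equivalent kernel of a spline gives $4m/(2m+1)$, so this constant is implicit in their work.

Krivobokova and Kauermann (2007) showed, by simulations and by expansions for weak correlation, that REML resists moderate correlation much better than criteria based on prediction error. REML can nevertheless undersmooth badly, as in the simulations of Scheipl (2026). To our knowledge, the point at which it fails has not been identified.

We identify this point for both criteria. The equivalent kernel alone cannot do so, because the global minimizer may have a bandwidth comparable to the knot spacing. Indeed, the thresholds suggested by the kernel are wrong when $p\le m-2$, although the kernel does not depend on $p$. That they are right for all $p\ge m-1$ follows from an inequality valid for every $\lambda$, Proposition 4.1.

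Section 3 states the results. Section 4 computes the thresholds and expands the criteria, and Section 5 derives the limit laws. Section 6 treats binned data. Sections 7 and 8 give examples and a discussion, and Section 9 contains the lemmas.

## 3 Main Results

The letters $c$ and $C$ denote positive constants that do not depend on $n$. We write $\nu=1/h$ and $\nu_r=n^{1/(2m+r)}$, and assume the following throughout.

1. The design is $x_i=F^{-1}\{(i-1/2)/n\}$, where $F$ has a positive Lipschitz density $f$ on $[0,1]$.
2. The errors are $\epsilon_i=\sum_{l\in\mathbb Z}\alpha_l\xi_{i-l}$, with $\sum(1+|l|)|\alpha_l|<\infty$ and $\tau^2>0$. The $\xi_i$ are i.i.d. with mean 0, variance 1 and finite fourth moment.
3. The function $\mu$ has $m+1$ continuous derivatives on $[0,1]$.
4. The knots satisfy $K=o(n)$, $K/\nu_r\to\infty$ and $nK^{-2p-2}=o(\nu_r)$.

If $p\ge m$, the last requirement follows from $K/\nu_r\to\infty$.

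Let $H_m$ be the equivalent kernel of Xiao *et al.* (2012), whose Fourier transform is $1/(1+\omega^{2m})$. Put
$$c_m=H_m(0)=\frac1{2m\sin\{\pi/(2m)\}},\qquad \bar f=\int_0^1f^{1/(2m)} .$$

**Definition 3.1.** Let
$$b(\omega)=\sum_{l\in\mathbb Z}\Big\{\frac{2\sin(\omega/2)}{\omega+2\pi l}\Big\}^{2p+2},\quad q(\omega)=\frac{\{2\sin(\omega/2)\}^{2m}}{b(\omega)},\quad s_\lambda(x,\omega)=\frac{f(x)}{f(x)+\lambda q(\omega)} .$$
For a function $\phi(s)$, write
$$\langle\phi\rangle_\lambda=\frac1\pi\int_0^1\!\!\int_0^\pi\phi\{s_\lambda(x,\omega)\}\,d\omega\,dx .$$
With $a_1(s)=-\log(1-s)$, $a_2(s)=2s$ and $w_r(s)=1-(1-s)^r$, define the limiting criterion and the *threshold* by
$$\Phi_r(\lambda)=\langle a_r-Rw_r\rangle_\lambda,\qquad R_r=\inf_{0<\lambda<\infty}\frac{\langle a_r\rangle_\lambda}{\langle w_r\rangle_\lambda}.$$

**Theorem 3.1.** *Let $R_1^*=2m$ and $R_2^*=4m/(2m+1)$. For every design density,*
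$$R_r=R_r^*\quad\text{if }p\ge m-1,\qquad R_r<R_r^*\quad\text{if }p\le m-2 .$$
*In all cases $1<R_2<R_1$.*

The next theorem involves
$$J_1=\frac1{c_m\bar f}\int_0^1\{\mu^{(m)}\}^2,\qquad J_2=\frac1{\bar f}\sum_{x\in\{0,1\}}\frac{\{\mu^{(m)}(x)\}^2}{f(x)^{1/(2m)}},$$
and the usual Bayesian standard error, evaluated at $\hat\lambda$:
$$\mathrm{se}^2(x)=\frac{\|\mathbf y-\hat{\mathbf S}\mathbf y\|^2}{n-\operatorname{tr}\hat{\mathbf S}}\cdot\frac{\mathbf B(x)^T\boldsymbol\Lambda^{-1}\mathbf B(x)}M .$$

**Theorem 3.2.** *Suppose $R<R_r$ and $J_r>0$. Then $\hat h/h_r\to1$ in probability, where*
$$h_r=\Big\{\frac{\sigma^2(R_r^*-R)}{2mJ_r\,n}\Big\}^{1/(2m+r)} .$$
*For each $x\in(0,1)$,*
$$\sqrt{nh_r}\,\{\hat\mu(x)-\mu(x)\}\Rightarrow \mathcal N\Big\{0,\ \tau^2\Big(1-\frac1{2m}\Big)c_mf(x)^{1/(2m)-1}\Big\},$$
$$\frac{\hat\mu(x)-\mu(x)}{\mathrm{se}(x)}\Rightarrow \mathcal N\Big\{0,\ R\Big(1-\frac1{2m}\Big)\Big\}.$$

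**Remark 3.1.** These limits involve neither $K$ nor $p$. In this regime the Bayesian interval has at least its nominal limiting coverage exactly when $R\le2m/(2m-1)$. For independent errors the factor $1-1/(2m)$ is familiar; see Nychka (1988).

**Theorem 3.3.** *Suppose $R>R_r$. The set $\mathcal A$ of minimizers of $\Phi_r$ is a finite subset of $(0,\infty)$, and in probability*
$$\operatorname{dist}(\hat\lambda,\mathcal A)\to0,\qquad \frac{\operatorname{tr}\hat{\mathbf S}}K-\langle s\rangle_{\hat\lambda}\to0,\qquad \frac1K\sum_{i=1}^n\{\hat\mu(x_i)-\mu(x_i)\}^2-\tau^2\langle s^2\rangle_{\hat\lambda}\to0 .$$
*For all but countably many $R$, the set $\mathcal A$ is a single point $\lambda_*$. In that case, for each $x\in(0,1)$,*
$$\sqrt{n/K}\ \frac{\hat\mu(x)-\mu(x)}{V_n(x)^{1/2}}\Rightarrow \mathcal N(0,\tau^2),\qquad V_n(x)=\frac1\pi\int_0^\pi\frac{s_{\lambda_*}^2(x,\omega)}{f(x)b(\omega)}\Big|\sum_lN(Kx-l)e^{\imath l\omega}\Big|^2d\omega .$$

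**Remark 3.2.** Above the threshold the regression function has no first-order effect on $\hat\lambda$, and doubling $K$ doubles the limiting average squared error. As $R\downarrow R_r$, the fraction $\langle s\rangle_\lambda$, $\lambda\in\mathcal A$, tends to zero if $p\ge m-1$. It stays bounded away from zero if $p\le m-2$, so the transition is then a jump.

For $p\ge m\ge2$, put
$$d_1=\frac{p+1-m}{12m\sin\{3\pi/(2m)\}},\qquad d_2=\frac{3d_1}{m(2m+1)} .$$

**Theorem 3.4.** *Let $p\ge m\ge2$ and $f\equiv1$. Let $M$ be an integer, and suppose $n^{5/(8m+4r-2)}\ll K\ll n^{5/6}$. Allow the $\alpha_l$ to depend on $n$, with $\sigma^2$ fixed, $\sum(1+|l|)|\alpha_l|$ bounded, and $K^{2/5}(R-R_r^*)\to\zeta\in\mathbb R$. Then*
$$K^{-4/5}\operatorname{tr}\hat{\mathbf S}\Rightarrow c_mT .$$
*Here $T$ is the almost surely unique minimizer over $t>0$ of*
$$Y(t)=d_rt^3-\zeta c_m\frac{2m+r-1}{2m}\,t-R_r^*\sqrt{\frac2\pi}\int_0^\infty w_r\Big\{\frac1{1+(u/t)^{2m}}\Big\}\,dW(u),$$
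*and $W$ is a standard Brownian motion. The law of $T$ has no atoms.*

## 4 Preliminary Derivation

### 4.1 Derivation of the thresholds

This subsection proves Theorem 3.1. Let $I_l(\phi)=\pi^{-1}\int_0^\infty u^l\phi\{1/(1+u^{2m})\}\,du$. For $l+1<2m$, the beta integral and integration by parts give
$$I_l(s)=\frac1{2m\sin\{(l+1)\pi/(2m)\}},\quad I_l(s-s^2)=\frac{l+1}{2m}I_l(s),\quad I_l(a_1)=\frac{2m}{l+1}I_l(s).\tag{4.1}$$
We have $q(\omega)\asymp\omega^{2m}$ on $[0,\pi]$ and $q(\omega)\sim\omega^{2m}$ at zero. By dominated convergence, as $\lambda\to\infty$,
$$\langle w_r\rangle_\lambda\sim c_m\bar f\,\frac{2m+r-1}{2m}\,\lambda^{-1/(2m)},\qquad \frac{\langle a_r\rangle_\lambda}{\langle w_r\rangle_\lambda}\to R_r^* .\tag{4.2}$$
Hence $R_r\le R_r^*$.

Put $e(\lambda)=\langle s-s^2\rangle_\lambda/\langle s\rangle_\lambda$. Since $\lambda\,\partial s_\lambda/\partial\lambda=-s_\lambda(1-s_\lambda)$,
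$$\langle a_1\rangle_\lambda=\int_\lambda^\infty\langle s\rangle_t\frac{dt}t,\qquad \langle w_1\rangle_\lambda=\int_\lambda^\infty e(t)\langle s\rangle_t\frac{dt}t,\qquad \frac{\langle a_2\rangle_\lambda}{\langle w_2\rangle_\lambda}=\frac2{1+e(\lambda)}.\tag{4.3}$$
The function $e$ is continuous and less than 1, with limits $0$ at zero and $1/(2m)$ at infinity. Thus $\bar e=\sup e<1$, and
$$R_1\ge1/\bar e>2/(1+\bar e)=R_2>1 .$$

#### 4.1.1 The case $p\ge m-1$

**Proposition 4.1.** *If $p\ge m-1$, then $e(\lambda)<1/(2m)$ for every $\lambda\in(0,\infty)$.*

By (4.3), this gives
$$\langle a_r\rangle_\lambda>R_r^*\langle w_r\rangle_\lambda\qquad(0<\lambda<\infty),\tag{4.4}$$
and so $R_r=R_r^*$.

*Proof of Proposition 4.1:* It suffices to treat each $x$ separately. Replacing $\lambda/f(x)$ by $\lambda$, write $s=v/(v+\lambda)$ with $v=1/q$. Integration by parts gives
$$\int_0^\pi\{s-2m\,s(1-s)\}\,d\omega=\frac{\pi v(\pi)}{v(\pi)+\lambda}-\int_0^\pi\frac{\lambda}{(v+\lambda)^2}\,(\omega v'+2mv)\,d\omega .\tag{4.5}$$
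We must show that this is positive.

Let $k=p+1-m\ge0$. Split $v=v_0+v_1$ into a main term and its aliases:
$$v_0(\omega)=\omega^{-2m}\Big\{\frac{2\sin(\omega/2)}\omega\Big\}^{2k},\qquad v_1(\omega)=\sum_{l\ne0}v_0(\omega+2\pi l).$$
The function $\omega^{2m}v_0(\omega)$ is nonincreasing on $(0,\pi]$, so $\omega v_0'+2mv_0\le0$ there. Next,
$$v_1(\omega)=\{2\sin(\omega/2)\}^{2k}\sum_{l\ge1}\{(2\pi l-\omega)^{-2p-2}+(2\pi l+\omega)^{-2p-2}\}$$
is a product of positive nondecreasing functions on $(0,\pi]$. Hence $\omega v_1'+2mv_1>0$ there.

For $\omega\ge\pi$ we have $\omega^{2m}v_0(\omega)\le\pi^{2m}v_0(\pi)$. Also $\int_0^\pi v_1=\int_\pi^\infty v_0$. Therefore
$$\int_0^\pi(\omega v_1'+2mv_1)\,d\omega=\pi v_1(\pi)+(2m-1)\int_\pi^\infty v_0\le\pi v_1(\pi)+\pi v_0(\pi)=\pi v(\pi).$$

Finally, the Euler–Frobenius polynomials have negative zeros that occur in reciprocal pairs (Schoenberg, 1973). So $b$ is a positive multiple of a product of factors $\cos\omega+t_i$ with $t_i>1$. It follows that $v$ decreases on $(0,\pi]$, and
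$$\frac\lambda{(v+\lambda)^2}<\frac1{v(\pi)+\lambda}.$$
Drop the $v_0$ part of the last integral in (4.5) and apply the two preceding displays to the $v_1$ part. The integral is then strictly less than $\pi v(\pi)/\{v(\pi)+\lambda\}$. ∎

#### 4.1.2 The case $p\le m-2$

We derive an expansion valid for all $p$ when $m\ge2$. Near zero,
$$q(\omega)=\omega^{2m}\{1+\chi\omega^2+O(\omega^4)\},$$
where $\chi=(p+1-m)/12$ if $p\ge1$ and $\chi=-m/12$ if $p=0$.

On a fixed neighborhood of zero substitute $u=q(\omega)^{1/(2m)}$, so that $d\omega=\{1-3\chi u^2/(2m)+O(u^4)\}\,du$. The remaining frequencies contribute $O(1/\lambda)$. Since $I_0(a_r-R_r^*w_r)=0$,
$$\langle a_r-R_r^*w_r\rangle_\lambda=-\frac{3\chi}{2m}I_2(a_r-R_r^*w_r)\,\lambda^{-3/(2m)}\int_0^1f^{3/(2m)}+O(\lambda^{-2/m}).\tag{4.6}$$
By (4.1), the coefficient $-\{3\chi/(2m)\}I_2(a_r-R_r^*w_r)$ equals $2\chi I_2(s)$ for $r=1$ and $6\chi I_2(s)/\{m(2m+1)\}$ for $r=2$. It is $d_r$ when $p\ge m$.

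If $p\le m-2$, then $\chi<0$. So (4.6) is negative for large $\lambda$, and $R_r<R_r^*$. This completes the proof of Theorem 3.1. ∎

### 4.2 Derivation of the limiting criterion

Let $0=q_1=\dots=q_m<q_{m+1}\le\dots\le q_{K+p}$ be the eigenvalues of $\mathbf G^{-1}\mathbf D^T\mathbf D$. The column space of $\mathbf B$ has an orthonormal basis $(\mathbf u_j)$, free of $\lambda$, with
$$\mathbf S_\lambda\mathbf u_j=s_j\mathbf u_j,\qquad s_j=1/(1+\lambda q_j).$$
Put $\boldsymbol\mu=\mathrm E\mathbf y$, $\mu_j=\mathbf u_j^T\boldsymbol\mu$ and $z_j=\mathbf u_j^T\boldsymbol\epsilon$. Then
$$\mathbf y^T(\mathbf I-\mathbf S_\lambda)^r\mathbf y=\Sigma+\mathcal B+2X-Q,$$
where $\Sigma=\|\boldsymbol\epsilon+(\mathbf I-\mathbf S_0)\boldsymbol\mu\|^2$ is free of $\lambda$ and
$$\mathcal B=\sum_j(1-s_j)^r\mu_j^2,\qquad X=\sum_j(1-s_j)^r\mu_jz_j,\qquad Q=\sum_jw_r(s_j)z_j^2 .$$
The signal term $\mathcal B$ is nonnegative and nondecreasing in $\lambda$. By (9.3) and Lemma 9.6, $\Sigma=n\sigma^2+O_p(\sqrt n)$.

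Let $n'=n-m$ for REML and $n'=n$ for GCV. Then $\hat\lambda$ minimizes $\mathcal D=\mathcal C_r-n'\log\Sigma$, and
$$\mathcal D(\lambda)=n'\log\Big(1+\frac{\mathcal B+2X-Q}\Sigma\Big)+\sum_{j>m}a_r(s_j)+O\Big\{1+\frac{(\operatorname{tr}\mathbf S_\lambda)^2}n\Big\}.\tag{4.7}$$
For REML, $\mathcal D(0)=\infty$, and we exclude this point.

**Proposition 4.2.** *Let $\mathcal B'=\min(\mathcal B,\sqrt{nK})$. Uniformly in $\lambda$,*
$$\mathcal D(\lambda)\ge\mathcal B'/\sigma^2+K\Phi_r(\lambda)+o_p(1)\{\mathcal B'+K\langle a_r\rangle_\lambda\}+O_p(\log^2n).$$
*Equality holds, with remainders of the same form, wherever $\mathcal B\le\sqrt{nK}$.*

*Proof of Proposition 4.2:* Note that $K\langle w_r\rangle_\lambda\asymp\min(\nu,K)$, that $w_r\le a_r$, and that $\sqrt{t\log n}\le t/\log n+\log^2n$. Lemmas 9.2–9.4 therefore give, uniformly in $\lambda$,
$$Q=\{\tau^2+o_p(1)\}K\langle w_r\rangle_\lambda+O_p(\log^2n),\qquad \mathcal B+2X=\{1+o_p(1)\}\mathcal B+O_p(\log^2n).\tag{4.8}$$
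Insert these in (4.7) and replace $\mathcal B$ by $\mathcal B'$. With probability tending to one, this replacement can only decrease the logarithm. Its argument is now $1+o_p(1)$ uniformly, so it can be linearized. Lemma 9.2 handles the sum in (4.7), and the last term is absorbed because $\operatorname{tr}\mathbf S_\lambda\le K+p=o(n)$. ∎

## 5 Derivation of Asymptotics

Write $\hat\mu_\lambda(x)=\mathbf v_\lambda^T\mathbf y$. Then $\mathbf v_\lambda=\mathbf S_\lambda\mathbf v_0$, so $\lambda\,\partial\mathbf v_\lambda/\partial\lambda=-(\mathbf I-\mathbf S_\lambda)\mathbf v_\lambda$ has norm at most $\|\mathbf v_\lambda\|$. The covariance matrix of $\boldsymbol\epsilon$ has bounded norm. Hence, for nonrandom $\lambda_0$ and $\delta\le1$,
$$\mathrm E\sup_{|\log(\lambda/\lambda_0)|\le\delta}|(\mathbf v_\lambda-\mathbf v_{\lambda_0})^T\boldsymbol\epsilon|\le C\delta\|\mathbf v_{\lambda_0}\| .$$
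Together with Lemma 9.3, this shows that
$$\mathbf v_{\hat\lambda}^T\boldsymbol\epsilon/\|\mathbf v_{\lambda_0}\|\Rightarrow \mathcal N(0,\tau^2)\quad\text{whenever }\hat\lambda/\lambda_0\to1\text{ in probability.}\tag{5.1}$$

### 5.1 The Case $R<R_r$

*Proof of Theorem 3.2:* Write $\nu=t\nu_r$. By Proposition 4.2, (4.2) and Lemma 9.6,
$$\frac{\mathcal D}{\nu_r}\to c_m\bar f\Big\{\frac{J_r}{\sigma^2}\,t^{1-2m-r}+\frac{2m+r-1}{2m}(R_r^*-R)\,t\Big\}$$
in probability, uniformly on compact subsets of $(0,\infty)$. The limit has a unique minimizer, which corresponds to $h=h_r$.

It remains to exclude extreme $t$. By the definition of $R_r$, for every $\lambda$,
$$K\Phi_r(\lambda)\ge(1-R/R_r)K\langle a_r\rangle_\lambda\ge c\min(\nu,K).$$
So, with probability tending to one, $\mathcal D\ge c\{\mathcal B'+\min(\nu,K)\}-o_p(\nu_r)$ for all $\lambda$. Fix a large $t_0$. For $t>t_0$ we eventually have $\min(\nu,K)\ge t_0\nu_r$. For $t<1/t_0$, monotonicity of $\mathcal B$ and Lemma 9.6 give $\mathcal B'\ge ct_0\nu_r$. The minimum therefore lies in $[1/t_0,t_0]$ with probability tending to one, and $\hat h/h_r\to1$.

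By Lemma 9.6, $\mathbf v_\lambda^T\boldsymbol\mu-\mu(x)=o\{(nh_r)^{-1/2}\}$ uniformly for $h\in[h_r/2,2h_r]$. By Lemma 9.5, uniformly in this range,
$$nh\|\mathbf v_\lambda\|^2\to f(x)^{1/(2m)-1}\int H_m^2,\qquad nh\,\frac{\mathbf B(x)^T\boldsymbol\Lambda^{-1}\mathbf B(x)}M\to f(x)^{1/(2m)-1}c_m .$$
Plancherel's identity and (4.1) give $\int H_m^2=\{1-1/(2m)\}c_m$. The first limit law now follows from (5.1).

Finally,
$$\|\mathbf y-\hat{\mathbf S}\mathbf y-\boldsymbol\epsilon\|\le\|(\mathbf I-\hat{\mathbf S})\boldsymbol\mu\|+\|\mathbf S_0\boldsymbol\epsilon\|=O_p(\sqrt K).$$
So the variance estimate in $\mathrm{se}^2(x)$ converges to $\sigma^2$, which gives the second limit law. ∎

### 5.2 The Case $R>R_r$

*Proof of Theorem 3.3:* Now $\inf\Phi_r<0=\Phi_r(\infty)$. Also $\Phi_1(0+)=\infty$, and $\Phi_2'(0)<0$ because $w_2'(1)=0$. So $\mathcal A$ is a nonempty compact subset of $(0,\infty)$. It is finite because $\Phi_r$ is analytic and not constant.

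For $\lambda\in\mathcal A$, the number $-\langle w_r\rangle_\lambda$ is a supergradient of the concave function $R\mapsto\min\Phi_r$. This function is differentiable outside a countable set, and $\langle w_r\rangle_\lambda$ is strictly decreasing in $\lambda$. Hence $\mathcal A$ is a single point outside that set.

For bounded $\lambda$, Lemma 9.6 and Condition 4 give $\mathcal B=o(K)$ and $\|(\mathbf I-\mathbf S_\lambda)\boldsymbol\mu\|^2=o(K)$. By Proposition 4.2, $\mathcal D/K\to\min\Phi_r$ at the points of $\mathcal A$. Since $\langle a_r\rangle_\lambda\le\Phi_r(\lambda)+R$, the same proposition gives
$$\mathcal D/K\ge\{1+o_p(1)\}\Phi_r+o_p(1)$$
uniformly. Thus $\Phi_r(\hat\lambda)\to\min\Phi_r$, and so $\operatorname{dist}(\hat\lambda,\mathcal A)\to0$.

Lemma 9.2 gives the statement on the trace. Since $s^2=2w_1-w_2$, the first part of (4.8), used for both $w_1$ and $w_2$, gives $\|\mathbf S_\lambda\boldsymbol\epsilon\|^2=\tau^2K\langle s^2\rangle_\lambda+o_p(K)$ uniformly. This proves the statement on the squared error.

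For the local law, note that at $\lambda_*$
$$M\|\mathbf v_{\lambda_*}\|^2=\mathbf B(x)^T\boldsymbol\Lambda^{-1}\mathbf G\boldsymbol\Lambda^{-1}\mathbf B(x).$$
The banded matrix $\boldsymbol\Lambda$ has its spectrum in a fixed compact subset of $(0,\infty)$. So $\boldsymbol\Lambda^{-1}$ can be approximated in norm, uniformly in $n$, by a fixed polynomial in $\boldsymbol\Lambda$. After this replacement, only entries within a bounded distance of the index $Kx$ matter. Those entries of $\mathbf G$ and $\boldsymbol\Lambda$ converge to the entries of the Toeplitz operators with symbols $f(x)b$ and $\{f(x)+\lambda_*q\}b$. Parseval's identity gives $M\|\mathbf v_{\lambda_*}\|^2=V_n(x)+o(1)$.

The frequencies near zero show that $V_n(x)\ge c$. By Lemma 9.6 the bias is $o(M^{-1/2})$, uniformly near $\lambda_*$. Now apply (5.1). ∎

To verify the last part of Remark 3.2, note that $\langle a_r\rangle_\lambda/\langle w_r\rangle_\lambda<R$ on $\mathcal A$, and that this ratio tends to $\infty$ or $2$ as $\lambda\to0$. Let $R\downarrow R_r$. If $p\ge m-1$, then (4.4) forces $\min\mathcal A\to\infty$. If $p\le m-2$, then (4.2) and $R_r<R_r^*$ keep $\mathcal A$ bounded.

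### 5.3 The Critical Case

*Proof of Theorem 3.4:* The constants in Section 9 depend on the $\alpha_l$ only through $\sum(1+|l|)|\alpha_l|$, so the earlier estimates remain valid. Put $L=K^{4/5}$ and $\nu=tL$. Then
$$L^3/K^2=\sqrt L,\qquad L^2/n=o(\sqrt L),\qquad nL^{1-2m-r}=o(\sqrt L).$$

*Step 1: expansion.* For $\lambda\le1$, (4.4) and the behavior at $\lambda=0$ give $\Phi_r\ge c\langle a_r\rangle_\lambda$ for large $n$. By Proposition 4.2, $\mathcal D\ge cK$ on this range with probability tending to one. We may therefore take $\lambda\ge1$, that is, $\nu\le K$.

By Lemma 9.4, $\mathcal B+2X\ge-O_p(\log n)$ everywhere. By Lemmas 9.4 and 9.6, $\mathcal B+2X=o_p(\sqrt L)$ uniformly for $t\ge\delta$, for each $\delta>0$. Since $m\ge2$, Lemmas 9.1 and 9.3 give
$$\mathrm EQ=\tau^2\sum_jw_r(s_j)+O\{(1+\nu^2)/n\}.$$
Also $Q=O_p(\nu+\log n)$ uniformly. We expand the logarithm in (4.7) and use the second part of Lemma 9.2. The resulting errors are
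$$O_p\{\log n+\nu/\sqrt n+\nu^2/n+\nu^3/(MK^2)\}=o_p(\sqrt L)(1+t^3).$$
Consequently
$$\frac{\mathcal D}{\sqrt L}\ge\frac{K\Phi_r}{\sqrt L}-\frac{Q-\mathrm EQ}{\sigma^2\sqrt L}+o_p(1)(1+t^3),\tag{5.2}$$
with equality for $t\ge\delta$.

By (4.2) and (4.6), $K\Phi_r/\sqrt L$ converges locally uniformly to the nonrandom part of $Y$. By (4.4) and (4.6), it is at least $ct^3-Ct$ for all $t\le K/L$.

*Step 2: the random term.* A linear combination of values of $Q$ at finitely many $t$ has the form
$$\sum_jk_jz_j^2=\boldsymbol\xi^T\mathbf W\boldsymbol\xi,\qquad \mathbf W=\mathbf A^T\Big(\sum_jk_j\mathbf u_j\mathbf u_j^T\Big)\mathbf A,$$
where $\boldsymbol\epsilon=\mathbf A\boldsymbol\xi$, $\max|k_j|\le C$ and $\sum|k_j|\le CL$. Thus $\|\mathbf W\|\le C$. Lemma 9.3 gives $\|\mathbf W\|_F^2=\{\tau^4+o(1)\}\sum k_j^2$, where $\|\cdot\|_F$ is the Frobenius norm.

The entries of $\sum k_j\mathbf u_j\mathbf u_j^T$ are bounded by $C\max_i(\mathbf S_0)_{ii}\le C/M$. Hence $|W_{ll}|\le C/M$ and $\sum W_{ll}^2\le CL/M=o(L)$, so the diagonal is negligible.

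We use the theorem of de Jong (1987): if $\mathbf W$ is symmetric with zero diagonal and $\|\mathbf W\|/\|\mathbf W\|_F\to0$, then $\boldsymbol\xi^T\mathbf W\boldsymbol\xi/(\sqrt2\|\mathbf W\|_F)\Rightarrow \mathcal N(0,1)$. It extends to infinite matrices by truncation.

By (9.2), in the form used for $f\equiv1$, we have $q_j\sim(\pi j/K)^{2m}$ when $1\ll j\ll K$. So $L^{-1}\sum k_j^2$ is a Riemann sum, dominated by means of Lemma 9.1. It follows that the finite-dimensional laws of $(Q-\mathrm EQ)/(\sigma^2\sqrt L)$ converge to those of the random term subtracted in $Y$. By (9.3), the derivative of this process has bounded second moment on compact subsets of $(0,\infty)$, which gives tightness. Hence $\mathcal D/\sqrt L\Rightarrow Y$ on such sets.

*Step 3: the minimizer.* Let $Z(t)$ be the stochastic integral in $Y$. Integration by parts shows that $Z$ is smooth, that $Z(0+)=0$, and that $Z(t)=o(t)$ at infinity.

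The process $t^{-1/2}Z(t)$ is stationary Gaussian in $\log t$, with correlations tending to zero, so it is ergodic. It therefore exceeds 1 at arbitrarily small $t$. Thus $\inf Y<0$ almost surely, and the infimum is attained in $(0,\infty)$.

A continuous Gaussian process on $(0,\infty)$ with nondegenerate increments has at most one minimizer almost surely (Kim and Pollard, 1990, Lemma 2.6). The law of $T$ has no atoms because each $Y'(t)$ is a nondegenerate normal variable.

By Lemma 9.4, $\mathrm E\sup_{t\le t_0}|Q-\mathrm EQ|/\sqrt L\le C\sqrt{t_0}+o(1)$. So (5.2) is at least $-O_p(\sqrt\delta)-o_p(1)$ on $t\le\delta$. Summing over dyadic intervals shows that it is positive on $t\ge t_0$ with probability close to one when $t_0$ is large. Since $\inf Y<0$, the minimizer $1/(\hat hL)$ is tight in $(0,\infty)$, and it converges in law to $T$. Lemma 9.2 and (4.2) convert this into the statement on the trace. ∎

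## 6 Binned Data

Xiao *et al.* (2012) used bins to handle irregular designs. Here bins serve another purpose, familiar from the method of batch means: long averages are nearly uncorrelated.

Divide the sample into $I$ bins of $n/I$ consecutive observations, with $n/I$ an integer. Attach the $i$th bin mean to $F^{-1}\{(i-1/2)/I\}$, which is the middle design point of the bin when $n/I$ is odd. Compute the P-spline, the criterion and the standard error from these $I$ points, again as if they were independent.

**Theorem 6.1.** *Suppose $J_r>0$, $n/I\to\infty$, $I/K\to\infty$ and $nI^{-4}=o(\nu_r)$. For every $p$, $m$ and $R$, the conclusions of Theorem 3.2 hold for the binned estimator, with $\sigma^2$ replaced by $\tau^2$ and $R$ replaced by $1$. In particular, for $x\in(0,1)$,*
$$\{\hat\mu(x)-\mu(x)\}/\mathrm{se}(x)\Rightarrow \mathcal N\{0,\,1-1/(2m)\}.$$

**Remark 6.1.** The limits depend on neither the number of knots nor the number of bins. The Bayesian interval is asymptotically conservative, although no model for the correlation is fitted.

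*Proof of Theorem 6.1:* Multiply the bin means by $\sqrt{n/I}$, which does not change $\hat\lambda$. The new errors are stationary, and are the image of $\boldsymbol\xi$ under a matrix of bounded norm and bounded absolute column sums. Their autocovariances are
$$\bar\gamma_k=\sum_l\gamma_l\,(1-|lI/n-k|)_+ .$$
Hence $\sum\bar\gamma_k=\tau^2$ and $\sum|k\bar\gamma_k|\le(I/n)\sum|l\gamma_l|\to0$. In particular $\bar\gamma_0\to\tau^2$. These are the only properties of the errors used in Lemmas 9.3 and 9.4.

Since $\mu\circ F^{-1}$ has a Lipschitz derivative, the mean of $\mu$ over a bin is within $CI^{-2}$ of its value at the attached point. Lemma 9.6 therefore holds with $\eta+I^{-2}$ in place of $\eta$, and $n(\eta+I^{-2})^2=o(\nu_r)$. Because of the rescaling, its formulas for $\mathcal B$ keep the factor $n$.

It follows that $\Sigma=I\tau^2\{1+o_p(1)\}$. Proposition 4.2 then holds with marginal variance $\tau^2$, ratio $R=1$ and truncation level $\sqrt{IK}$. By Theorem 3.1 we have $1<R_r$, so the proof in Section 5.1 applies. ∎

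## 7 Examples

**Example 7.1.** For AR(1) errors with coefficient $\rho$, we have $R=(1+\rho)/(1-\rho)$. When $p\ge m-1$, the critical values of $\rho$ are as follows.

| | $m=1$ | $m=2$ | $m=3$ | general $m$ |
|---|---|---|---|---|
| REML | $1/3$ | $3/5$ | $5/7$ | $(2m-1)/(2m+1)$ |
| GCV | $1/7$ | $3/13$ | $5/19$ | $(2m-1)/(6m+1)$ |

Take cubic B-splines, $m=2$, $\rho=0.4$ and a nonlinear $\mu$. GCV then uses a positive fraction of all $K$ degrees of freedom. REML uses of order $n^{1/5}$, which is only $\{3R/(4-R)\}^{1/5}\approx1.33$ times as many as it uses after binning.

**Example 7.2.** Let $p=0$ and $f\equiv1$. The integrals follow from
$$\frac1\pi\int_0^\pi\frac{d\omega}{1+4z\sin^2(\omega/2)}=(1+4z)^{-1/2}.$$
For $m=1$ we get $e(\lambda)=2\lambda/(1+4\lambda)$. When $R>2$, the REML equation $e(\lambda)=1/R$ gives
$$\lambda_*=\frac1{2R-4},\qquad \frac{\operatorname{tr}\hat{\mathbf S}}K\to\sqrt{1-2/R}.$$

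For $m=2$, put $u=(1+16\lambda)^{-1/2}$ and $z^2=2u/(1+u)$. Then
$$\langle s\rangle_\lambda=\frac z{2-z^2},\qquad \langle a_1\rangle_\lambda=2\operatorname{artanh}z,\qquad e(\lambda)=\frac{(1-u)(1+2u)}4 .$$
So $R_2=64/41<8/5$, and $R_1=\min_{0<z<1}2(2-z^2)z^{-1}\operatorname{artanh}z\approx3.73<4$.

## 8 Discussion

The usual advice is to take many knots and leave the rest to the smoothing parameter. For a parameter chosen from serially correlated data, Theorem 3.2 justifies this advice below the threshold and Theorem 3.3 shows that it fails above. The two criteria differ in kind. Any given value of $R$ lies below the REML threshold once $m>R/2$ and $p\ge m-1$, whereas GCV fails for every $p$ and $m$ when $R\ge2$.

In the setting of Theorem 3.4 the transition has width $K^{-2/5}$. It should therefore look gradual with the few dozen knots common in applications.

The assumption $K=o(n)$ is what makes the correlation act only through $R$, so smoothing splines with $K=n$ are not covered. We have also not treated long memory, the case $J_r=0$ below the threshold, or the threshold itself outside the setting of Theorem 3.4.

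## 9 Some Lemmas

Let $\partial=K\Delta$, where $\Delta$ is the difference operator, and let $(\boldsymbol\theta,\boldsymbol\theta')_K=K^{-1}\sum\theta_k\theta_k'$, with norm $\|\cdot\|_K$. Define
$$[\boldsymbol\theta,\boldsymbol\theta']_h=K^{-1}\boldsymbol\theta^T\boldsymbol\Lambda\boldsymbol\theta'=K^{-1}\boldsymbol\theta^T\mathbf G\boldsymbol\theta'+h^{2m}(\partial^m\boldsymbol\theta,\partial^m\boldsymbol\theta')_K ,$$
with norm $\|\cdot\|_h$. All statements are for large $n$.

**Lemma 9.1.** *The eigenvalues of $\mathbf G$ lie in $[c,C]$, and $q_j\asymp(j/K)^{2m}$ for $j>m$. For $0<h\le1$ and $0\le l<m$,*
$$h^l\|\partial^l\boldsymbol\theta\|_K+h^{l+1/2}\|\partial^l\boldsymbol\theta\|_\infty\le C\|\boldsymbol\theta\|_h .\tag{9.1}$$

*Proof of Lemma 9.1:* Products of B-splines have bounded variation, and $\mathbf G$ is banded. So $\mathbf G=K\int_0^1\mathbf B(x)\mathbf B(x)^Tf(x)\,dx+O(1/M)$ in norm. Linear independence of the B-splines on each knot interval gives the first claim.

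Thus $q_j$ is comparable to the $j$th eigenvalue of $\mathbf D^T\mathbf D$. That matrix differs by bounded rank from the circulant with symbol $\{2\sin(\omega/2)\}^{2m}$, which gives the order of $q_j$ for $j\ge C$. For the remaining $j$, repeated summation shows that $\boldsymbol\theta$ is within $C\|\partial^m\boldsymbol\theta\|_K$ of the null space of $\mathbf D$. Hence $q_{m+1}\ge cK^{-2m}$.

Let $\tilde\theta$ be the spline of degree $m$ on $[0,(K+p-m)/K]$ with knot spacing $1/K$ and coefficients $\boldsymbol\theta$. Its $l$th derivative has coefficients $\partial^l\boldsymbol\theta$, with equivalent $L_2$ and supremum norms. So (9.1) is the usual Sobolev interpolation inequality for $\tilde\theta$. ∎

**Lemma 9.2.** *Let $\phi$ be one of $a_1,a_2,w_1,w_2$. Uniformly in $\lambda>0$,*
$$\sum_{j>m}\phi(s_j)=\{1+o(1)\}K\langle\phi\rangle_\lambda+O(\log^2n).$$
*If $f\equiv1$, $M$ is an integer, $m\ge2$ and $\lambda\ge1$, the sum equals $K\langle\phi\rangle_\lambda+O\{\log n+\nu^3/(MK^2)\}$.*

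*Proof of Lemma 9.2:* First suppose that $f$ is a step function with $k_0$ equal steps, and that $\mathbf G=K\int\mathbf B(x)\mathbf B(x)^Tf(x)\,dx$ exactly. By Poisson summation, $b$ is the symbol of the Gram matrix of the integer shifts of $N$. So $\mathbf D^T\mathbf D-t\mathbf G$ differs by rank $O(k_0)$ from a direct sum of $k_0$ circulants with symbols $(q-tf)b$. These are trigonometric polynomials of bounded degree. Counting nonpositive eigenvalues gives, uniformly in $t$,
$$\#\{j:q_j\le t\}=\frac K\pi\operatorname{Leb}\{(x,\omega)\in[0,1]\times[0,\pi]:q(\omega)\le tf(x)\}+O(k_0).\tag{9.2}$$
For bounded increasing $\phi$, integration by parts shows that the sum is $K\langle\phi\rangle_\lambda+O(k_0\sup\phi)$.

Truncate $a_1$ at $\log(2+C\nu^{2m})$. By Lemma 9.1 this leaves the sum unchanged. It changes the integral only on $\omega\le C/K$, and hence changes $K\langle a_1\rangle_\lambda$ by $O\{\log(2+\nu)\}$. The total error for $a_1$ is therefore $O\{k_0\log(2+\nu)\}$, where $\log(2+\nu)\le C\log n+C\langle a_1\rangle_\lambda$.

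In general, approximate $f$ by $k_0=\lfloor\log n\rfloor$ steps. By the min–max principle, each $q_j$ changes by a factor $1+o(1)$. All four functions satisfy $|\partial\log\phi(s_j)/\partial\log q_j|\le1$. So the sum, and likewise the integral, changes by a factor $1+o(1)$. This proves the first claim.

For the second, $\mathbf G$ itself is Toeplitz apart from boundedly many rows. Its symbol $b_M$ is even, satisfies $b_M(0)=b(0)=1$, and has coefficients within $O(1/M)$ of those of $b$. Hence $b_M/b=1+O(\omega^2/M)$. Apply (9.2) with $k_0=1$ and $b_M$ in place of $b$. Returning to $b$ costs at most
$$CKM^{-1}\int_0^\pi\omega^2s_\lambda\,d\omega\le C\nu^3/(MK^2).\qquad∎$$

We can write $\boldsymbol\epsilon=\mathbf A\boldsymbol\xi$, where the norm and the absolute column sums of $\mathbf A$ are at most $\sum|\alpha_l|$. The fourth moment condition gives, for symmetric $\mathbf W$,
$$\operatorname{var}(\mathbf v^T\boldsymbol\epsilon)\le C\|\mathbf v\|^2,\qquad \operatorname{var}(\boldsymbol\epsilon^T\mathbf W\boldsymbol\epsilon)\le C\|\mathbf W\|_F^2 .\tag{9.3}$$

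**Lemma 9.3.** *If $\mathbf v$ is a unit vector in the span of $\mathbf u_1,\dots,\mathbf u_j$, then $\operatorname{var}(\mathbf v^T\boldsymbol\epsilon)=\tau^2+O(j/n)$. For any nonrandom unit vectors $\mathbf v$ in the column space of $\mathbf B$, $\mathbf v^T\boldsymbol\epsilon\Rightarrow \mathcal N(0,\tau^2)$.*

*Proof of Lemma 9.3:* Write $\mathbf v=\mathbf B\boldsymbol\theta$ and take $h=1/j$. Then $\|\boldsymbol\theta\|_h^2\le C/n$, so
$$\|\boldsymbol\theta\|_\infty^2\le Cj/n,\qquad \|\Delta\boldsymbol\theta\|^2\le Cj^2/(nK).$$
Extend $\mathbf v$ by zero, and put $E_l=\sum_i(v_{i+l}-v_i)^2$ for $l\ge1$. The terms that cross an end contribute at most $2l\|\boldsymbol\theta\|_\infty^2$. The others contribute at most
$$l\sum_{|i-i'|<l}|v_{i+1}-v_i|\,|v_{i'+1}-v_{i'}|\le Cl(1+l/M)\|\Delta\boldsymbol\theta\|^2 ,$$
where $1\le i,i'<n$. The inequality holds because the variation of a spline over one knot interval is bounded by a sum of boundedly many neighboring $|\Delta\theta_k|$.

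Thus $E_l\le C\{lj/n+(lj/n)^2\}$. Since also $E_l\le4$, we get $E_l\le Clj/n$. The first claim follows from
$$\operatorname{var}(\mathbf v^T\boldsymbol\epsilon)=\tau^2-\sum_{l\ge1}\gamma_lE_l,\qquad \sum|l\gamma_l|<\infty .$$
The coefficients of the $\xi_l$ in $\mathbf v^T\boldsymbol\epsilon$ are $O(\|\mathbf v\|_\infty)=O(M^{-1/2})$. So the Lindeberg theorem gives the second claim. ∎

**Lemma 9.4.** *Uniformly in $\lambda\in[0,\infty]$,*
$$|Q-\mathrm EQ|=O_p(\sqrt{\log n})\{1+\min(\nu,K)\}^{1/2},\qquad |X|=O_p(\sqrt{\log n})(1+\mathcal B)^{1/2}.$$
*Moreover, $\mathrm E\sup_{\nu\le\nu_0}|Q-\mathrm EQ|\le C(\sqrt{\nu_0}+\log n)$ for every $\nu_0$.*

*Proof of Lemma 9.4:* By (9.3) and Lemma 9.1, $Q$ and $\lambda\,\partial Q/\partial\lambda$ have variance at most $C\sum s_j^2\le C\{1+\min(\nu,K)\}$. Likewise, $X$ and $\lambda\,\partial X/\partial\lambda$ have variance at most $C\mathcal B$.

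On a unit interval of $\log\lambda$ these bounds change by a bounded factor, and any smooth $g$ satisfies $\sup g^2\le2\int(g^2+g'^2)$. So the same bounds hold for the expected suprema of $(Q-\mathrm EQ)^2$ and $X^2$ on that interval.

The range $1/n\le\lambda\le nK^{2m}$ is covered by $O(\log n)$ such intervals. Beyond either end, each $s_j$ changes by $O(1/n)$, so both processes change by a quantity with bounded mean. Summing over the intervals proves the lemma. ∎

The next lemma gives the equivalent kernels in the form we need, including the dependence on $f$ found by Silverman (1984). The decay is proved with the exponential weights of Combes and Thomas (1973).

**Lemma 9.5.** *Consider either of two functionals:*

*(a) $\ell(\boldsymbol\theta)=\mathbf B(x)^T\boldsymbol\theta$, for a fixed $x\in(0,1)$;*

*(b) $\ell(\boldsymbol\theta)$ is the first or last entry of $h^{m-1}\partial^{m-1}\boldsymbol\theta$, and $x=0$ or $1$ accordingly.*

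*Define $\mathbf g$ by $[\mathbf g,\boldsymbol\theta]_h=h\,\ell(\boldsymbol\theta)$ for all $\boldsymbol\theta$. If $h\le1$ and $Kh$ is bounded away from zero, then*
$$\|\mathbf g\|_h\le C\sqrt h,\qquad |h^l(\partial^l\mathbf g)_k|\le Ce^{-c|k/K-x|/h}\quad(0\le l<m).$$
*Suppose that $h\to0$ and $Kh\to\infty$. In case (a),*
$$\mathbf B(x)^T\mathbf g\to f(x)^{1/(2m)-1}c_m,\qquad \frac{\mathbf g^T\mathbf G\mathbf g}{Kh}\to f(x)^{1/(2m)-1}\int H_m^2 .$$
*In case (b), $\mathbf g^T\mathbf G\mathbf g/(Kh)\to f(x)^{-1/(2m)}c_m$.*

In case (a), $\mathbf g=Kh\boldsymbol\Lambda^{-1}\mathbf B(x)$ and $\mathbf v_\lambda=\mathbf B\mathbf g/(nh)$.

*Proof of Lemma 9.5:* Let $\mathbf E=\operatorname{diag}\{e^{\delta(k/K-x)/h}\}$ with $|\delta|$ small. The discrete Leibniz rule and (9.1) give
$$h^m\partial^m(\mathbf E^{\pm1}\boldsymbol\theta)=\mathbf E^{\pm1}(h^m\partial^m\boldsymbol\theta+\boldsymbol\rho_\pm),\qquad \|\boldsymbol\rho_\pm\|_K\le C|\delta|\,\|\boldsymbol\theta\|_h ,$$
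where $\mathbf E$ is restricted to the indices $k>m$ on the right. Also $\mathbf E^{-1}\mathbf G\mathbf E=\mathbf G+O(\delta)$. Hence $[\mathbf E^{-1}\boldsymbol\theta,\mathbf E\boldsymbol\theta]_h\ge\|\boldsymbol\theta\|_h^2/2$ for small $|\delta|$.

With $\boldsymbol\theta=\mathbf E\mathbf g$, this gives
$$\|\boldsymbol\theta\|_h^2\le2h\,\ell(\mathbf E\boldsymbol\theta)\le C\sqrt h\,\|\boldsymbol\theta\|_h .$$
So $\|\mathbf E\mathbf g\|_h\le C\sqrt h$. Taking $\delta=0$ gives the first bound. Using both signs of $\delta$, (9.1) and the Leibniz rule gives the decay.

For the limits, take $x=0$ in case (b); the case $x=1$ follows by reflection. Let $\tilde g$ be the spline associated with $\mathbf g$ in the proof of Lemma 9.1. The functions $u\mapsto\tilde g(x+hu)$ are bounded in the Sobolev norm of order $m$. So subsequences converge, weakly and locally uniformly, to some $U$.

Test the equation for $\mathbf g$ with $\theta_k=\varphi\{(k/K-x)/h\}$, where $\varphi\in C_c^\infty(\mathbb R)$. Apart from boundedly many, the relevant rows of $\mathbf G$ sum to $f(x)+o(1)$. In the limit,
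$$f(x)\int U\varphi+\int U^{(m)}\varphi^{(m)}=\begin{cases}\varphi(0)&\text{in case (a), with integrals over }\mathbb R,\\ \varphi^{(m-1)}(0)&\text{in case (b), with integrals over }(0,\infty).\end{cases}$$
Each problem has a unique solution of finite energy, so the whole sequence converges. With the decay bound, $\mathbf g^T\mathbf G\mathbf g/(Kh)\to f(x)\int U^2$.

Put $a=f(x)^{1/(2m)}$. In case (a), the Fourier transform gives $U(u)=a^{1-2m}H_m(au)$, and both claims follow.

In case (b), $U(u)=a^{-m}U_0(au)$, where $U_0$ solves the problem with $f(x)=1$. The function $U_0$ is a combination of the $e^{-\psi_iu}$, where $\psi_1,\dots,\psi_m$ are the roots of $\psi^{2m}+(-1)^m=0$ with positive real part. So its Laplace transform is a polynomial of degree less than $m$ divided by $\Pi(z)=\prod(z+\psi_i)$. Testing with polynomials of degree less than $m$ identifies the numerator as $(-z)^{m-1}$. Since $|\Pi(\imath\omega)|^2=1+\omega^{2m}$,
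$$\int_0^\infty U_0^2=\frac1\pi\int_0^\infty\frac{\omega^{2m-2}}{1+\omega^{2m}}\,d\omega=c_m .$$
Hence $f(x)\int U^2=c_m/a$. ∎

The last lemma shows that the signal term of GCV comes from the boundary. For smoothing splines this effect goes back to Rice and Rosenblatt (1983).

**Lemma 9.6.** *Let $\eta=K^{-p-1}+K^{-m-1}$. Then $\|(\mathbf I-\mathbf S_0)\boldsymbol\mu\|^2\le Cn\eta^2=o(\nu_r)$. If $h\le1$ and $Kh$ is bounded away from zero, then for fixed $x\in(0,1)$*
$$\mathcal B\le Cn(h^{2m+r-1}+\eta^2),\qquad |\mathbf v_\lambda^T\boldsymbol\mu-\mu(x)|\le C(h^{m+1}+\eta).$$
*If $\nu\asymp\nu_r$, then $\mathcal B=c_m\bar fJ_r\,nh^{2m+r-1}+o(\nu_r)$.*

*Proof of Lemma 9.6:* Extend $\mu$ to a function in $C^{m+1}(\mathbb R)$. Choose fixed weights $\kappa_0,\dots,\kappa_p$, summing to one, such that the rule $\theta_k^*=\sum_l\kappa_l\mu\{(k+l)/K\}$ reproduces polynomials of degree $p$. Taylor's theorem gives
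$$\sup_x|\mathbf B(x)^T\boldsymbol\theta^*-\mu(x)|\le C\eta,\qquad (\partial^m\boldsymbol\theta^*)_k=\mu^{(m)}(k/K)+o(1),\qquad \|\partial^{m+1}\boldsymbol\theta^*\|_\infty\le C .$$
With Condition 4, this proves the first claim.

As a function of $\boldsymbol\mu$, $\sqrt{\mathcal B}$ is a seminorm bounded by the Euclidean norm. Also $\|\mathbf v_\lambda\|_1\le C$ by Lemma 9.5. Replacing $\mu$ by $\mathbf B(\cdot)^T\boldsymbol\theta^*$ therefore changes $\sqrt{\mathcal B}$ by $O(\sqrt n\,\eta)$ and the bias by $O(\eta)$. We make this replacement.

Put $\boldsymbol\beta=\boldsymbol\theta^*-\boldsymbol\Lambda^{-1}\mathbf G\boldsymbol\theta^*$, so that $(\mathbf I-\mathbf S_\lambda)\mathbf B\boldsymbol\theta^*=\mathbf B\boldsymbol\beta$. Let $\mathbf g_0$ and $\mathbf g_1$ be the vectors of Lemma 9.5(b) for $x=0$ and $x=1$. One summation by parts gives
$$[\boldsymbol\beta,\boldsymbol\theta]_h=h^{2m}(\partial^m\boldsymbol\theta^*,\partial^m\boldsymbol\theta)_K=h^m[t_1\mathbf g_1-t_0\mathbf g_0,\boldsymbol\theta]_h+O\Big(\frac{h^{2m}}K\sum_k|(\partial^{m-1}\boldsymbol\theta)_k|\Big),\tag{9.4}$$
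where $t_0\to\mu^{(m)}(0)$ and $t_1\to\mu^{(m)}(1)$. By (9.1),
$$\|\boldsymbol\beta-h^m(t_1\mathbf g_1-t_0\mathbf g_0)\|_h\le Ch^{m+1},\qquad \|\boldsymbol\beta\|_h\le Ch^{m+1/2}.$$

For $r=2$ we have $\mathcal B/n=K^{-1}\boldsymbol\beta^T\mathbf G\boldsymbol\beta$. The bound and the expansion follow from Lemma 9.5(b), since the cross term between $\mathbf g_0$ and $\mathbf g_1$ is exponentially small.

For $r=1$, take $\boldsymbol\theta=\boldsymbol\theta^*$ in the first equality of (9.4). This gives
$$\mathcal B/n=K^{-1}\boldsymbol\theta^{*T}\mathbf G\boldsymbol\beta=h^{2m}\{\|\partial^m\boldsymbol\theta^*\|_K^2-(\partial^m\boldsymbol\theta^*,\partial^m\boldsymbol\beta)_K\}.$$
Here $\|\partial^m\boldsymbol\theta^*\|_K^2\to\int\{\mu^{(m)}\}^2$ and $\|\partial^m\boldsymbol\beta\|_K\le C\sqrt h$, which proves both statements on $\mathcal B$.

Finally, take $\boldsymbol\theta=\mathbf g$ from Lemma 9.5(a) in (9.4). The decay bound gives
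$$|\mathbf B(x)^T\boldsymbol\beta|=h^{-1}|[\boldsymbol\beta,\mathbf g]_h|\le Ch^m(e^{-c/h}+h)\le Ch^{m+1}.\qquad∎$$
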